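# THE COMPUTATIONAL LIMITS OF EXACT PENALIZATION FOR SPARSITY, RANK, AND NONNEGATIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsity, group sparsity, and rank constraints each have a Lipschitz exact penalty that is cheap to evaluate. We determine what remains possible when they are combined with one another and with nonnegativity. We consider all penalties that can be evaluated in polynomial time, are exact for every Lipschitz objective, and have constants of polynomial bit length. Assuming P ≠ NP, the fifteen combinations obey a trichotomy. If rank is combined with entrywise sparsity, no such penalty is Hölder continuous with any fixed exponent. If rank is combined with nonnegativity but not with entrywise sparsity, the best exponent is exactly 2/3. All other combinations have Lipschitz penalties. The lower bounds hold for every fixed rank of at least 29. The exponent 2/3 is attained by an explicit penalty that preserves both global and local solutions. The same threshold governs nonnegative low-rank matrix approximation.

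**Index Terms**— exact penalization, error bound, nonnegative low-rank matrices, hardness of approximation

## 1. INTRODUCTION

Matrices in signal processing and data analysis often carry several structures at once. Image data are nonnegative and nearly of low rank [1], while covariance and adjacency matrices may be both sparse and of low rank [2]. Exact penalization is an attractive way to handle such constraints, because it removes them without changing the solutions.

Zhao, Liu, So, and Ma [3] developed this approach through the error bound principle [4]. They showed that Ky Fan-type penalties for sparsity, group sparsity, and rank preserve the global and local solutions for every Lipschitz objective. They also added nonnegativity to the first two constraints, and presented the ease of adding constraints as an advantage of the framework. Their list omits nonnegativity with rank, and sparsity with rank.

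The distance to the feasible set is always an exact penalty, but it may be hard to compute. The failure of one particular formula, on the other hand, leaves room for a better one. The real question is therefore computational: which combinations admit *any* exact penalty that is both regular and efficiently computable?

We answer this question for all combinations of the four constraints, assuming P ≠ NP and allowing exponentially large constants. Neither omitted case has an efficiently computable Lipschitz penalty that is exact for all Lipschitz objectives. For sparse low-rank matrices, even Hölder continuity is impossible. For nonnegative low-rank matrices, there is a sharp threshold at the Hölder exponent 2/3. Powers of the Ky Fan penalty cannot pass 1/2, and we reach 2/3 with a penalty built from a convex relaxation. In all these cases, feasibility itself can be tested in polynomial time.

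The analysis also applies to nonnegative low-rank approximation. If the optimal relative error is $\delta$, one convex program and one singular value decomposition (SVD) give relative error $\delta^{2/3}$, up to a polynomial factor in the dimensions. Improving the exponent is NP-hard.

## 2. BACKGROUND

We work in $\mathbb R^{m\times n}$. The norm $\|\cdot\|$ and all distances are Frobenius, and matrix inequalities are entrywise. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, and $[X]_k$ is a rank-$k$ truncated SVD of $X$. The four constraints are:

- $\mathsf S$: $X$ has at most $s$ nonzero entries;
- $\mathsf G$: $X$ has at most $r$ nonzero rows;
- $\mathsf R$: $\operatorname{rank}X\le k$, where $1\le k\le\min\{m,n\}$;
- $\mathsf N$: $X\ge0$.

A *type* is a nonempty set $\mathsf T$ of these constraints. Its feasible set $\mathcal A=\mathcal A_{\mathsf T}$ is a closed cone. We compare

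$$\min_{X\in\mathcal A}f(X)\tag{1}$$

with

$$\min_{X\in\mathbb R^{m\times n}}f(X)+\lambda h(X).\tag{2}$$

For the rank constraint, the usual choice is the Ky Fan penalty $h(X)=\sum_{l>k}\sigma_l(X)$ [3, 5]. A small example shows the difficulty caused by nonnegativity. Let $k=2$, $0<t\le1$, and

$$X_t=\begin{pmatrix}1&1&0\\0&1&t\\t&0&0\end{pmatrix}.\tag{3}$$

Changing the last entry to $-t^2$ gives rank two, so $\sigma_3(X_t)\le t^2$. If the other entries move by at most a small constant times $t$, the Schur complement formula still requires a negative last entry for rank two. Hence $\operatorname{dist}(X_t,\mathcal A_{\mathsf{RN}})$ is of order $t$. Taking $f=\|\cdot-X_t\|$ shows that no multiple of $\sigma_3^\theta$ with $\theta>1/2$ is exact for all 1-Lipschitz objectives, even when $X\ge0$ is kept as a constraint.

## 3. PROPOSED METHOD

We first specify the class of penalties and state the classification.

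### 3.1. Tractable Exact Penalization

**Definition 1.** Fix a type and $\theta\in(0,1]$. A family of functions $h$, one for each $(m,n,s,r,k)$, is a **tractable exact penalty of order $\theta$** if the following hold with $\Gamma=2^{p(m+n)}$ for some polynomial $p$.

(a) The function $h$ vanishes on $\mathcal A$. For every $K$-Lipschitz $f$ and every $\lambda>\Gamma K$, problems (1) and (2) have the same global minimizers.

(b) $|h(X)-h(Y)|\le\Gamma\|X-Y\|^\theta$ whenever $\|X\|,\|Y\|\le1$.

(c) A single algorithm, given the parameters, a rational $X$, and $b\in\mathbb N$, computes $h(X)$ to within $2^{-b}$ in time polynomial in $b$ and the bit length of $X$.

The bound on $\Gamma$ only asks that the constants can be written down in polynomial time. The penalties of [3] for $\mathsf S$, $\mathsf G$, and $\mathsf R$ have order one.

**Theorem 1.** *Assume* P ≠ NP, *and let $\theta\in(0,1]$. A type $\mathsf T$ has a tractable exact penalty of order $\theta$ if and only if $\theta\le\theta^\star(\mathsf T)$, where*

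$$\theta^\star(\mathsf T)=\begin{cases}0,&\text{if }\mathsf R,\mathsf S\in\mathsf T,\\[2pt] 2/3,&\text{if }\mathsf R,\mathsf N\in\mathsf T\text{ and }\mathsf S\notin\mathsf T,\\[2pt] 1,&\text{otherwise.}\end{cases}$$

*The existence statements are unconditional. They hold with polynomially bounded $\Gamma$, and the penalties also preserve local minimizers. Nonexistence holds for every fixed $k\ge10$ in the first case and every fixed $k\ge29$ in the second.*

The proof is completed in Appendix 6.7. Our constructions are verified through the slope

$$|\nabla h|(X)=\limsup_{Y\to X}\frac{\max\{h(X)-h(Y),0\}}{\|X-Y\|}$$

and the following standard criterion; see [4, 6] and Appendix 6.1.

**Lemma 1.** *Let $h\ge0$ be continuous with zero set $\mathcal A$, and suppose that $|\nabla h|\ge1/\Gamma$ outside $\mathcal A$. Then $\operatorname{dist}(\cdot,\mathcal A)\le\Gamma h$. For $K$-Lipschitz $f$ and $\lambda>\Gamma K$, problems (1) and (2) have the same global minimizers and the same local minimizers.*

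### 3.2. A Penalty for Nonnegative Low-Rank Matrices

Let $\|W\|_k=(\sum_{l\le k}\sigma_l(W)^2)^{1/2}$, and let $\|\cdot\|_{k*}$ be its dual norm. Put $\varphi(Z)=\|Z\|_{k*}^2-\|Z\|^2$, and define $\psi\ge0$ by

$$\psi(X)^2=\min_{Z\ge0}\ \|X-Z\|^2+\varphi(Z).\tag{4}$$

The objective equals $\|X\|^2-2\langle X,Z\rangle+\|Z\|_{k*}^2$, so (4) is a convex program. Its dual form is

$$\psi(X)^2=\|X\|^2-\min_{W\ge X}\|W\|_k^2.\tag{5}$$

Choosing $W=X$ gives the squared distance to the rank constraint. The minimization over $W$ lets the penalty detect the interaction between rank and sign.

**Lemma 2.** *(a) We have $\varphi(Z)\ge\sigma_k(Z)\sigma_{k+1}(Z)$, and $\varphi$ vanishes on $\mathcal A_{\mathsf R}$. The function $\psi$ is 1-Lipschitz, satisfies (5), and obeys*

$$\operatorname{dist}(X,\mathcal A_{\mathsf R})\le\psi(X)\le\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})\le\|X\|.$$

*(b) Problem (4) has a minimizer that vanishes on the zero rows of $X$. Every minimizer $Z$ satisfies $\|Z\|\le\|X\|$ and*

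$$\sigma_k(Z)\,\psi(X)^2\le25k\sqrt m\,\|X\|\,\|X-Z\|^2.\tag{6}$$

Inequality (6) is the main estimate. It says that $\psi$ decreases quickly in the direction of $Z$ unless $\sigma_k(Z)$ is small. When $\sigma_k(Z)$ is small, one unit of rank can be freed cheaply and used to repair the signs. The penalty combines these two mechanisms.

Let $X_-=\max\{-X,0\}$ and $H=I-\mathbf 1\mathbf 1^\top/n$. Set

$$\tau(X)=\operatorname{dist}(X,\mathcal A_{\mathsf G}),\qquad \beta(X)=\|XH-[XH]_{k-1}\|,$$

and define

$$h=\min\{h_1,h_2\},\qquad h_1=8\|X\|^{1/3}(\psi+2\tau)^{2/3},\qquad h_2=\|X_-\|+2\beta+4\tau.\tag{7}$$

Taking $r=m$ gives $\tau=0$ and covers the type $\mathsf{RN}$.

**Proposition 1.** *The function (7) is a tractable exact penalty of order $2/3$ for $\mathcal A_{\mathsf{GRN}}$. For every $K$-Lipschitz $f$, both the **global** and the **local** minimizers of (1) and (2) coincide whenever*

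$$\lambda>K\max\{n^{1/2},\,k^{1/2}m^{1/4}\}.$$

Lemma 2 and Proposition 1 are proved in Appendices 6.2 and 6.3.

### 3.3. Related Work

Exactness of Ky Fan penalties was established for global solutions in [5], for d-stationary points in [7], and for global and local solutions with Lipschitz objectives in [3]. Linear error bounds for rank constraints on particular sets appear in [8, 9], and sharp Hölder bounds for sign-constrained Stiefel manifolds appear in [10]. These works analyze specified residuals. Theorem 1 ranges over all efficiently computable penalties, and we know of no earlier classification of this kind.

The convex program (4) and its dual are due to Grussler, Rantzer, and Giselsson [11], who give conditions under which the relaxation is tight. The term $\varphi$ comes from the convex envelope in [12]. Our contribution on this side is the estimate (6), the penalty (7), and a rounding guarantee that also holds when the relaxation is not tight. The analysis of alternating projections in [1] is local and requires a regular intersection point.

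Hardness of *minimizing* penalized problems is well known [13], but it does not obstruct the construction of a penalty. Vandaele [14] recently proved that rank-two nonnegative matrix factorization is strongly NP-hard. This makes the exact distance to $\mathcal A_{\mathsf{RN}}$ hard to compute, whereas Theorem 1 requires hardness up to exponentially large factors. Our reductions borrow two classical ideas: encoding colorings by rank-three matrices [15], and encoding arithmetic by von Staudt's point and line constructions, as in Mnëv's universality theorem [16].

### 3.4. A Rounding Algorithm

A minimizer $Z$ of (4) can be rounded with one SVD. Write $\sigma_l=\sigma_l(Z)$. If $\sigma_{k+1}=0$, return $Z$. Otherwise, put $\gamma=\sqrt{\sigma_1\sigma_{k+1}}$ and form

$$Y_1=[Z]_{k-1}+\sigma_k\mathbf 1\mathbf 1^\top,\qquad Y_2=D\,[Z]_k\Big(I+\frac{\sigma_{k+1}}{\gamma}\mathbf 1\mathbf 1^\top\Big).\tag{8}$$

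Here $D$ is the diagonal 0/1 matrix that keeps the rows of $[Z]_k$ whose sum is at least $\gamma$. Return the candidate closer to $Z$.

**Proposition 2.** *The output $Y$ lies in $\mathcal A_{\mathsf{RN}}$, and*

$$\|X-Y\|\le3n\sqrt m\,\|X\|^{1/3}\psi(X)^{2/3}\le3n\sqrt m\,\|X\|^{1/3}\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})^{2/3}.$$

The proof is in Appendix 6.4. It uses only the objective value and the norm of $Z\ge0$, so it also applies to approximate solutions of (4), with their objective value in place of $\psi^2$.

## 4. HARDNESS RESULTS

We use two NP-complete problems. In *list coloring*, each vertex of a 3-regular bipartite graph has a list contained in $\{1,2,3\}$, and one seeks a proper coloring from the lists [17]. In *positive 1-in-3 SAT*, one seeks a Boolean assignment making exactly one variable true in each given triple [18].

**Proposition 3.** *Fix $k\ge29$. There is a constant $c$ with the following property. Given a list coloring instance with $\nu$ vertices on each side and a rational $\epsilon\in(0,1]$, one can construct in polynomial time a rational $n\times n$ matrix $X\ge0$, with $n=\nu+k+4$ and $\|X\|\le1$, such that*

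$$\begin{aligned}\text{colorable}&\implies\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})\le n^{c}\epsilon^3,\\ \text{not colorable}&\implies\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})\ge n^{-c}\epsilon^2.\end{aligned}$$

The construction scales rows and columns by $1$, $\epsilon$, and $\epsilon^2$. Blocks of scale at least $\epsilon^2$ specify the instance, and blocks of scale at most $\epsilon^3$ hold the unknown coloring. The ratio of these two exponents is the threshold $2/3$.

**Proposition 4.** *Fix $k\ge10$. There is a constant $c$ with the following property. Given a positive 1-in-3 SAT instance of size $\nu$ and an integer $\ell\ge1$, one can construct, in time polynomial in $\nu$ and $2^\ell$, a budget $s$ and a rational $m\times n$ matrix $X\ge0$, with $m+n\le(\nu+\ell)^c$ and $\|X\|\le1$, such that*

$$\begin{aligned}\text{satisfiable}&\implies\operatorname{dist}(X,\mathcal A_{\mathsf{SRN}})\le(\nu+\ell)^{c}\,2^{-2^\ell},\\ \text{not satisfiable}&\implies\operatorname{dist}(X,\mathcal A_{\mathsf{SR}})\ge(\nu+\ell)^{-c}.\end{aligned}$$

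The proofs are in Appendices 6.5 and 6.6. Both reductions produce nonnegative matrices. The lower bounds therefore also cover penalties that keep $X\ge0$ as an explicit constraint, as in [3]. Proposition 3 further shows that the exponent in Proposition 2 is optimal.

**Corollary 1.** *Fix $k\ge29$, $\theta\in(2/3,1]$, and a polynomial $p$. Unless* P = NP, *no polynomial-time algorithm returns, for every rational $X\ge0$, a matrix $Y\in\mathcal A_{\mathsf{RN}}$ with*

$$\|X-Y\|\le2^{p(m+n)}\|X\|^{1-\theta}\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})^\theta.$$

## 5. CONCLUSION

Assuming P ≠ NP, we have found the best order of a tractable exact penalty for every combination of sparsity, group sparsity, rank, and nonnegativity. Nine combinations admit order one, two admit order 2/3 and no more, and four admit no positive order. The classification concerns exactness for all Lipschitz objectives. We have not determined the smallest ranks at which hardness begins, or the best orders for narrower classes of objectives.

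## 6. APPENDIX

### 6.1. Proof of Lemma 1

Let $\lambda>\Gamma K$. Arbitrarily near any infeasible point, $\lambda h$ drops by more than $K$ times the distance moved. Thus every local minimizer of (2) is feasible. Since $h=0$ on $\mathcal A$, local and global minimizers of (2) are minimizers of the same kind for (1).

Apply this to the coercive objective $f=\|\cdot-X\|$. Comparing a global minimizer with $X$ gives $\operatorname{dist}(X,\mathcal A)\le\lambda h(X)$ for every $\lambda>\Gamma$, which proves the error bound.

For general $f$, let $X'$ be a nearest feasible point to $X$. The error bound gives $f(X)+\lambda h(X)\ge f(X')$. Also, $\|X'-\bar X\|\le2\|X-\bar X\|$ for every $\bar X\in\mathcal A$. Hence global and local minimizers of (1) remain so for (2). ∎

### 6.2. Proof of Lemma 2

**Basic properties.** We use the identity

$$\|Z\|_{k*}^2=\max_W\ 2\langle W,Z\rangle-\|W\|_k^2.\tag{9}$$

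Choose $W$ by raising every singular value of $Z$ after the $k$-th to $\sigma_k$. This gives

$$\varphi(Z)\ge\sum_{l>k}(2\sigma_k-\sigma_l)\sigma_l\ge\sigma_k\sigma_{k+1}.$$

If $\operatorname{rank}Z\le k$, von Neumann's trace inequality gives $\|Z\|_{k*}\le\|Z\|$, so $\varphi(Z)=0$. Therefore $\psi(X)\le\operatorname{dist}(X,\mathcal A_{\mathsf{RN}})\le\|X\|$. Dropping $Z\ge0$ from (4) gives

$$\psi(X)^2\ge\|X\|^2-\|X\|_k^2=\operatorname{dist}(X,\mathcal A_{\mathsf R})^2.$$

The function $\psi$ is a minimum of the 1-Lipschitz functions $(\|\cdot-Z\|^2+\varphi(Z))^{1/2}$, so it is 1-Lipschitz. A minimizer exists by coercivity. Zeroing its rows where $X$ vanishes preserves $\langle X,Z\rangle$ and does not increase $\|Z\|_{k*}$, so the result is again a minimizer.

**Optimality conditions.** Let $Z$ be any minimizer. There is $W\in\partial(\frac12\|\cdot\|_{k*}^2)(Z)$ such that

$$\Lambda:=W-X\ge0,\qquad\Lambda_{ij}Z_{ij}=0\quad\text{for all }i,j.$$

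Consequently,

$$\langle X,Z\rangle=\langle W,Z\rangle=\|Z\|_{k*}^2=\|W\|_k^2.\tag{10}$$

Thus $\psi(X)^2=\|X\|^2-\|W\|_k^2$. For any $W'\ge X$, (9) gives $\psi(X)^2\ge\|X\|^2-\|W'\|_k^2$. This proves (5). We also obtain $\|Z\|\le\|Z\|_{k*}=\|W\|_k\le\|X\|$.

By conjugacy, $Z\in\partial(\frac12\|\cdot\|_k^2)(W)$. A subgradient of a convex unitarily invariant function has a simultaneous SVD with its base point, and its singular values form a subgradient of the underlying vector function [19]. Hence, with $U$ and $V$ having orthonormal columns,

$$W=U\operatorname{diag}(w_l)V^\top,\qquad Z=U\operatorname{diag}(\pi_lw_l)V^\top,\qquad 0\le\pi_l\le1,\qquad\sum_l\pi_l=k.$$

Writing $\omega=\sigma_k(W)$, we have $\pi_l=1$ when $w_l>\omega$ and $\pi_l=0$ when $w_l<\omega$. In particular, $\sigma_k(Z)\le\omega\le\|X\|$.

Put $G=X-Z$, $g=\|G\|$, $R=W-Z=\Lambda+G$, and $v=\sum_l\pi_l(1-\pi_l)$. By (10),

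$$\varphi(Z)=\langle R,Z\rangle=\omega^2v=\langle G,Z\rangle\le g\|X\|.\tag{11}$$

Let a subscript $i$ denote a row, and put $d_i=\langle R_i,Z_i\rangle=\langle G_i,Z_i\rangle$. We estimate $\sum_id_i\|R_i\|$ in two ways.

**Upper estimate.** Since $\Lambda,Z\ge0$,

$$\sum_i\|\Lambda_i\|^2\|Z_i\|^2\le\sum_{i,j}\langle\Lambda_i,\Lambda_j\rangle\langle Z_i,Z_j\rangle=\|\Lambda^\top Z\|^2.$$

The matrix $R^\top Z$ is positive semidefinite with trace $\varphi(Z)$. Hence (11) gives

$$\|\Lambda^\top Z\|\le\|R^\top Z\|+\|G^\top Z\|\le2g\|X\|.$$

By the Cauchy–Schwarz inequality,

$$\sum_id_i\|R_i\|\le\sum_i\|G_i\|\|Z_i\|\big(\|\Lambda_i\|+\|G_i\|\big)\le3g^2\|X\|.\tag{12}$$

**Lower estimate.** We have $d_i=\omega^2\sum_lU_{il}^2\pi_l(1-\pi_l)$. Whenever $0<\pi_l<1$, we also have $\|R_i\|\ge\omega(1-\pi_l)|U_{il}|$. Since $\sum_i|U_{il}|^3\ge m^{-1/2}$,

$$\sum_id_i\|R_i\|\ge\frac{\omega^3}{\sqrt m}\sum_l\pi_l(1-\pi_l)^2.\tag{13}$$

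We claim that the last sum is at least $v/(8k)$. Sort the $\pi_l$ decreasingly, padding with zeros, and put $a=\sum_{l\le k}(1-\pi_l)=\sum_{l>k}\pi_l$. Then $v\le2a$.

- If $\pi_{k+1}\le1/2$, the sum is at least $a/4\ge v/8$.
- Otherwise $v\ge a/2\ge1/4$, and Cauchy–Schwarz bounds the sum below by $v^2/k\ge v/(4k)$.

Combining (11)–(13) gives $\omega\varphi(Z)\le24k\sqrt m\,\|X\|g^2$. Adding $\omega g^2\le\|X\|g^2$ and using $\psi^2=g^2+\varphi(Z)$ proves (6). ∎

### 6.3. Proof of Proposition 1

By Lemma 2, the zero set of $h_1$ is $\mathcal A=\mathcal A_{\mathsf{GRN}}$. The zero set of $h_2$ is contained in $\mathcal A$, because $\operatorname{rank}X\le\operatorname{rank}(XH)+1$. Thus $h$ has zero set $\mathcal A$.

Fix $X\notin\mathcal A$. The slope of $h$ is at least that of any branch attaining the minimum in (7). Each of $\psi,\tau,\beta,\|X_-\|$ is 1-Lipschitz. All rates below are per unit distance.

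**The branch $h_2$.** If $\tau>0$, move toward a nearest point of $\mathcal A_{\mathsf G}$. Then $h_2$ decreases at rate at least $4-2-1=1$.

If $\tau=0<\beta$, move along $-E$, where $E=XH-[XH]_{k-1}$. We have $EH=E$, and $E$ vanishes on the zero rows of $X$. Thus $\tau$ stays zero and $h_2$ decreases at rate at least $2-1=1$.

If $\tau=\beta=0$, then $X_-\ne0$. Move along $E=X_-\mathbf 1\mathbf 1^\top/n$, which preserves $XH$ and the zero rows. The rate of decrease is

$$\frac{\langle X_-,E\rangle}{\|X_-\|\|E\|}=\frac{\|E\|}{\|X_-\|}\ge n^{-1/2}.$$

**The branch $h_1$, when $h_1\le h_2$.** If $\tau>0$, again move toward a nearest point of $\mathcal A_{\mathsf G}$. The norm does not increase, and $\psi+2\tau$ decreases at rate at least one. Since $\psi+2\tau\le3\|X\|$, the slope is at least $\frac{16}{3}3^{-1/3}>1$.

Suppose that $\tau=0$, so $\psi>0$. Take a minimizer $Z$ of (4) that vanishes on the zero rows of $X$, and put $g=\|X-Z\|\le\psi$. Then $\|X_-\|\le\psi$ and

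$$\beta\le\|X-[X]_{k-1}\|\le\sigma_k(X)+\psi\le\sigma_k(Z)+2\psi.$$

Let $u=\|X\|^{1/3}\psi^{2/3}\ge\psi$. The inequality $h_1\le h_2$ gives $8u\le2\sigma_k(Z)+5u$, so $\sigma_k(Z)\ge u$. By (6),

$$\frac g\psi\ge\frac{(\psi/\|X\|)^{1/3}}{5k^{1/2}m^{1/4}}.$$

Along $X+t(Z-X)$, $0\le t\le1$, the norm is at most $\|X\|$, $\tau$ stays zero, and $\psi^2\le(1-t)^2g^2+\varphi(Z)$. Hence $\psi$ initially decreases at rate at least $g/\psi$, and

$$|\nabla h_1|(X)\ge\frac{16}{3}\Big(\frac{\|X\|}{\psi}\Big)^{1/3}\frac g\psi\ge k^{-1/2}m^{-1/4}.$$

Lemma 1 now gives global and local exactness with the stated threshold.

**Hölder continuity.** Let $a=\|X\|$ and $b=\psi+2\tau\le3a$, and use primes for a second matrix. If $a'\le a\le1$, then

$$|a^{1/3}b^{2/3}-a'^{1/3}b'^{2/3}|\le|b-b'|^{2/3}+(3a')^{2/3}(a^{1/3}-a'^{1/3})\le|b-b'|^{2/3}+3^{2/3}(a-a').$$

Since $a$, $b$, and $h_2$ are Lipschitz, $h$ is $2/3$-Hölder on the unit ball with an absolute constant.

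**Evaluation.** Singular values can be approximated in polynomial time. The minimum in (5) is attained at a matrix with entries at most $\|X\|$. It is therefore the minimum of an efficiently computable 1-Lipschitz convex function over an explicit rational box. The ellipsoid method approximates it in time polynomial in the input length and the number of bits requested [20]. The roots in (7) increase the required precision only polynomially. ∎

### 6.4. Proof of Proposition 2

The case $\sigma_{k+1}=0$ is immediate. Otherwise, both matrices in (8) have rank at most $k$. The entries of $Z-[Z]_{k-1}$ have magnitude at most $\sigma_k$. Hence $Y_1\ge0$, and $Y_1$ is within $2\sigma_k$ of $Z$ entrywise.

Let $\rho_i\le\sqrt n\,\sigma_1$ be the sum of row $i$ of $[Z]_k$. In a retained row, each entry of $[Z]_k$ is at least $-\sigma_{k+1}$ and is increased by $\sigma_{k+1}\rho_i/\gamma\in[\sigma_{k+1},\sqrt n\,\gamma]$. In a deleted row, the nonnegative entries of $Z$ sum to at most $\gamma+\sqrt n\,\sigma_{k+1}$. Since $\sigma_{k+1}\le\gamma$, we find that $Y_2\ge0$ and that $Y_2$ is within $2\sqrt n\,\gamma$ of $Z$ entrywise. Therefore

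$$\|Y-Z\|\le2\sqrt{mn}\min\{\sigma_k,\sqrt{n\sigma_1\sigma_{k+1}}\}\le2n\sqrt m\,(\sigma_1\sigma_k\sigma_{k+1})^{1/3}.$$

Lemma 2 gives $\sigma_1\le\|X\|$, $\sigma_k\sigma_{k+1}\le\psi^2$, and $\|X-Z\|\le\psi\le\|X\|^{1/3}\psi^{2/3}$. The claim follows. ∎

### 6.5. Proof of Proposition 3

**Step 1: a matrix of upper bounds.** Number the vertices on each side $1,\dots,\nu$. We use $i$ for left vertices and $j$ for right vertices. For a vertex $x$ with list indicator $\chi_x\in\{0,1\}^3$, let

$$F=\begin{pmatrix}I_3\\-I_3\\-\mathbf 1^\top\end{pmatrix},\qquad b_x=\begin{pmatrix}\chi_x\\0\\-1\end{pmatrix}\in\mathbb R^7.$$

Thus $Fu\le b_x$ means $0\le u\le\chi_x$ and $\mathbf 1^\top u\ge1$.

Put $q_j(t)=\prod_{i\sim j}(t-i)^2$. This polynomial has degree six. Its value $q_j(i)$ is zero on edges and at least one on non-edges. Define the $(7+\nu)\times(7+\nu)$ matrix

$$M=\begin{pmatrix}FF^\top&(b_j)_j\\(b_i^\top)_i&(q_j(i))_{i,j}\end{pmatrix}.$$

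**Step 2: a nonnegative representation.** Split off the first seven rows, then the first seven columns, and expand each $q_j$ in monomials. This gives $M=PQ^\top$, where $P$ and $Q$ have 21 columns and integer entries bounded in magnitude by an integer $\mu=n^{O(1)}$. Add $\mu$ to every entry to obtain $\bar P,\bar Q\ge0$. Then

$$M=\bar P\bar Q^\top+21\mu^2\mathbf 1\mathbf 1^\top-\mu(\bar P\mathbf 1)\mathbf 1^\top-\mu\mathbf 1(\bar Q\mathbf 1)^\top.$$

This is a sum of 22 terms $yz^\top$ and two terms $-yz^\top$, with $y,z\ge0$. As in (3), a negative term can be written as

$$-yz^\top=\begin{pmatrix}y&0\end{pmatrix}T^{-1}\begin{pmatrix}0\\z^\top\end{pmatrix},\qquad T=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

After adding $k-29$ zero terms, we obtain $M=CA^{-1}B$. Here $A=I_{k-7}\oplus T\oplus T$ has order $k-3$, and $B,C\ge0$ have entries of size $n^{O(1)}$. Set

$$E=\operatorname{diag}(\epsilon I_7,\epsilon^2I_\nu),\qquad X=\begin{pmatrix}A&BE\\EC&0\end{pmatrix}.$$

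We prove the distance bounds for this $X$. Dividing by an integer of size $n^{O(1)}$ then ensures $\|X\|\le1$ and only changes $c$.

**Step 3: a coloring gives a nearby feasible matrix.** Suppose that a proper list coloring exists. Form $U$ by appending to $F$ one row for each left vertex, namely the coordinate vector of its color. Form $V$ likewise for the right vertices. Then $L=UV^\top$ satisfies $L\le M$, with equality on the leading $7\times7$ block.

Replace the zero block of $X$ by $E(M-L)E\ge0$. The Schur complement of $A$ becomes $-ELE$, so the new matrix has rank at most $k$. No entry changes by more than $n^{O(1)}\epsilon^3$.

**Step 4: a nearby feasible matrix gives a coloring.** Let $\xi>0$ be a sufficiently small absolute constant. Suppose that $Z\in\mathcal A_{\mathsf{RN}}$ and $\|Z-X\|\le\delta\epsilon^2$. Write

$$Z=\begin{pmatrix}A'&B'E\\EC'&ED'E\end{pmatrix},\qquad D'\ge0.$$

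The entries of $A'-A$, $B'-B$, $C'-C$, and the leading $7\times7$ block of $D'$ have magnitude at most $\delta$. Choose $\delta=n^{-O(1)}$, independently of $\epsilon$, so small that $\delta\le\xi/2$, $A'$ is invertible, and $C'A'^{-1}B'$ is within $\xi/2$ of $M$ entrywise. Then

$$L:=C'A'^{-1}B'-D'$$

has rank at most three and satisfies $L\le M+\xi\mathbf 1\mathbf 1^\top$. Its leading $7\times7$ block is within $\xi$ of $FF^\top$ entrywise.

The leading $3\times3$ block $L_0$ equals $I_3+O(\xi)$. Hence $L=UV^\top$, where $U$ consists of the first three columns of $L$ and $V^\top$ is $L_0^{-1}$ times its first three rows. The first seven rows of both $U$ and $V$ equal $F+O(\xi)$. The row $u_x$ of $U$ or $V$ belonging to a vertex $x$ therefore satisfies

$$(F+O(\xi))u_x\le b_x+\xi\mathbf 1.$$

The first six inequalities imply $\|u_x\|_\infty\le2$. It follows that

$$-O(\xi)\le u_x\le\chi_x+O(\xi),\qquad\mathbf 1^\top u_x\ge1-O(\xi),$$

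with absolute implied constants.

Color $x$ by the index of a largest coordinate of $u_x$. That coordinate is at least $1/3-O(\xi)$, so the color belongs to the list. If adjacent vertices $i,j$ had the same color, their entry of $L$ would be at least $1/9-O(\xi)$. But that entry is at most $q_j(i)+\xi=\xi$. The coloring is therefore proper. ∎

### 6.6. Proof of Proposition 4

We first take $k=10$.

**Step 1: an arithmetic system.** Use unknowns $t_0,\dots,t_\ell$, two unknowns $y_a,y_a'$ per Boolean variable, and one unknown $z_C$ per clause $C=\{a,b,c\}$. Impose

$$t_l^2=t_{l+1}\ \ (l<\ell),\quad y_a^2=y_a',\quad y_at_\ell=y_a',\quad y_a+y_b=z_C,\quad z_C+y_c=t_\ell.\tag{14}$$

A real solution with $t_0\ne0$ has $t_\ell\ne0$ and $y_a\in\{0,t_\ell\}$, so it yields a satisfying assignment.

Let $x^\circ$ be the point with $t_l=2^{-2^l}$ and all other unknowns zero. A satisfying assignment yields a solution with coordinates in $[0,1]$, each within $2^{-2^\ell}$ of the corresponding coordinate of $x^\circ$.

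List the unknowns as $x_2,x_3,\dots$, with $x_2=t_0$, and put $x_0=0$, $x_1=1$. Append the trivial equations $x_0+x_a=x_a$ for all $a\ge1$.

**Step 2: points and lines.** Consider the labeled vectors

$$e_1=(1,0,0),\quad e_2=(0,1,0),\quad d=(-1,1,0),\quad P_{ab}=(x_a,x_b,1)\quad\text{for all }a,b,$$

and number them $u_1,\dots,u_N$. Form the following triples $j$ of labels, with repetitions allowed, and assign each a normal vector $v_j$.

| Triple | Normal | Included for |
|---|---|---|
| $e_1,e_2,d$ | $(0,0,1)$ | once |
| $e_2,P_{a0},P_{ab}$ | $(1,0,-x_a)$ | all $a,b$ |
| $e_1,P_{0b},P_{ab}$ | $(0,1,-x_b)$ | all $a,b$ |
| $d,P_{c0},P_{ab}$ | $(1,1,-x_c)$ | each equation $x_a+x_b=x_c$ |
| $P_{00},P_{1b},P_{ac}$ | $(-x_b,1,0)$ | each equation $x_ax_b=x_c$ |

If $x$ solves (14), then $u_i^\top v_j=0$ whenever $i\in j$.

Let $w_1=(2,3,1)$, $w_2=(2,4,1)$, and $w_3=(3,4,1)$. These form a basis of $\mathbb R^3$. When all $x_a\in[0,1]$, we have $w_c^\top u_i\ge1$, $w_c^\top v_j\ge1$, and $|u_i^\top v_j|\le3$.

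**Step 3: the matrix.** Identify polynomials of degree at most six with their coefficient vectors, and put $p_i=(1,i,\dots,i^6)$. Let $q_j(t)=4\prod_{i\in j}(t-i)^2$. Let $\mathcal G$ consist of the seven monomials and, for each $i\le N$, the six polynomials

$$t^a(t-i)^2\quad(0\le a\le4),\qquad(t-i)(t-i-1).\tag{15}$$

These six are linearly independent and vanish at $i$. Every member of $\mathcal G$ takes nonnegative integer values at positive integers.

Define $X(x)=UV^\top$, where the factors have the following rows in $\mathbb R^7\times\mathbb R^3$:

$$U:\ (0,w_c),\ (p_i,0),\ (p_i,u_i);\qquad V:\ (0,w_c),\ (g,0)\ \ (g\in\mathcal G),\ (q_j,v_j).$$

Call the product of $(p_i,u_i)$ and $(q_j,v_j)$ an *incidence entry* if $i\in j$. Every other entry is either identically zero or at least one for all $x$ with coordinates in $[0,1]$.

Obtain $X$ from $X(x^\circ)$ by setting the incidence entries to zero, and let $s$ be its number of nonzero entries. For a satisfiable instance, the solution from Step 1 gives $X(x)\in\mathcal A_{\mathsf{SRN}}$, within $O(2^{-2^\ell})$ of $X$ entrywise.

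**Step 4: recovering the incidences.** Suppose that $Z\in\mathcal A_{\mathsf{SR}}$ and $\|Z-X\|\le\xi$, where $\xi=(\nu+\ell)^{-O(1)}$ is sufficiently small. Nonzero entries of $X$ remain nonzero, so the budget forces $Z$ and $X$ to have the same zeros.

From now on, $U$ and $V$ are evaluated at $x^\circ$. Select the ten rows $(p_i,0)$, $i\le7$, and $(0,w_c)$. Select the ten columns given by the monomials and the $(0,w_c)$. They contain no incidence entry and meet in a fixed invertible matrix. Hence $Z=U'V'^\top$, where $U'$ agrees with $U$ on the selected rows. Solving for $V'$ from these rows, and then for $U'$ from the selected columns, shows that both factors change by at most $N^{O(1)}\xi$ entrywise.

The zeros of $Z$ now give the following conclusions, in order.

1. The perturbed rows $(0,w_c)$ of $V$ are orthogonal to $(p_i,0)$ for $i\le7$. They therefore span $\{0\}\times\mathbb R^3$.
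2. Each perturbed row $(p_i,0)$ is orthogonal to that space. It has the form $(p_i',0)$, with $p_i'\ne0$.
3. Each perturbed row $(g,0)$ is orthogonal to the unchanged rows $(0,w_c)$ of $U$. It has the form $(g',0)$.
4. Write the perturbed row $(p_i,u_i)$ as $(p_i'',u_i')$. Both $p_i'$ and $p_i''$ are orthogonal to the six perturbed vectors from (15). These remain independent, since the original vectors have polynomially bounded entries and a nonzero integer $6\times6$ minor. Thus $p_i''$ is a multiple of $p_i'$.
5. Write the perturbed row $(q_j,v_j)$ as $(q_j',v_j')$. For $i\in j$, we have $p_i'^\top q_j'=0$. The zero incidence entry then gives $u_i'^\top v_j'=0$.

Since $v_j'\ne0$, every perturbed triple lies in a plane through the origin.

**Step 5: recovering the assignment.** Apply the linear map sending $e_1',e_2',P_{00}'$ to the standard basis. It is close to the identity. Rescale each $P_{ab}'$ to have last coordinate one.

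The second and third lines of the table give $P_{ab}'=(\alpha_a,\beta_b,1)$ for numbers $\alpha_a,\beta_b$, with $\alpha_0=\beta_0=0$. The numbers $\alpha_1,\beta_1$ are close to $1$, and $\alpha_2$ is close to $1/2$. Rescale the first two axes so that $\alpha_1=\beta_1=1$.

The first triple and the triple $(d,P_{10},P_{01})$ force $d'$ to be a nonzero multiple of $(-1,1,0)$. The trivial equations then give $\alpha_a=\beta_a$ for all $a$. The last two lines of the table show that $(\alpha_a)$ solves (14), with $t_0=\alpha_2\ne0$. The instance is therefore satisfiable.

For $k>10$, use $X\oplus I_{k-10}$ and increase $s$ by $k-10$. The zero pattern forces a nearby feasible matrix to split in the same way, with its first block of rank at most ten. Finally, divide by a polynomially bounded integer to ensure $\|X\|\le1$. ∎

### 6.7. Proofs of Theorem 1 and Corollary 1

**Existence.** Proposition 1 covers $\mathsf{RN}$ and $\mathsf{GRN}$. For the nine types with $\theta^\star=1$, let $h$ be the sum of the distances to the individual constraints. It is 3-Lipschitz and efficiently computable. We check that its slope is at least one at infeasible points.

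If $\mathsf R\notin\mathsf T$, move toward a projection onto any violated constraint. This shrinks entries toward zero and increases none of the other distances. For $\mathsf R$ and $\mathsf{GR}$, shrink the excess rows if $\mathsf G$ is violated, which increases no singular value. Otherwise, move toward $[X]_k$, which preserves zero rows.

Lemma 1 gives global and local exactness. A penalty of one order also has every smaller positive order.

**Nonexistence.** Let $h$ be a tractable exact penalty of order $\theta$, and take $r=m$ if $\mathsf G$ is present. Applying exactness to $f=\|\cdot-X\|$ gives $\operatorname{dist}(X,\mathcal A)\le\Gamma h(X)$. A nearest point of the cone $\mathcal A$ has norm at most $\|X\|$, so Hölder continuity gives

$$\Gamma^{-1}\operatorname{dist}(X,\mathcal A)\le h(X)\le\Gamma\operatorname{dist}(X,\mathcal A)^\theta\qquad(\|X\|\le1).\tag{16}$$

Suppose that the type is $\mathsf{RN}$ or $\mathsf{GRN}$ and that $\theta>2/3$. For the matrix in Proposition 3, (16) gives $h(X)\le\Gamma n^c\epsilon^{3\theta}$ on colorable instances and $h(X)\ge\Gamma^{-1}n^{-c}\epsilon^2$ otherwise. The dimension does not depend on $\epsilon$. We may therefore choose $\epsilon$ of polynomial bit length with

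$$\epsilon^{3\theta-2}\le(4\Gamma^2n^{2c})^{-1}.$$

Evaluating $h(X)$ to polynomially many bits then decides list coloring.

Suppose instead that the type contains $\mathsf S$ and $\mathsf R$, and let $\theta>0$. Apply Proposition 4 with $\ell=\lceil C\log_2\nu\rceil$, where $C$ is a sufficiently large constant. The construction takes polynomial time. For all large $\nu$, we have $\ell\le\nu$, so $\log\Gamma$ is bounded by a polynomial in $\nu$ that does not depend on $C$. Consequently,

$$2^{-\theta2^\ell}\le\big(4\Gamma^2(\nu+\ell)^{2c}\big)^{-1}.$$

By (16), evaluating $h(X)$ to polynomially many bits decides positive 1-in-3 SAT. Both cases contradict P ≠ NP, which proves Theorem 1.

For Corollary 1, the error $\|X-Y\|$ of the supposed algorithm satisfies (16) on nonnegative rational inputs. The first reduction applies unchanged. ∎
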